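# Sharp Rates for the Duality and Relaxation of Conditional Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Wasserstein distance of Chemseddine, Hagemann, Steidl and Wald measures the expected distance between posteriors. In computations, the critics in its dual formulation have a finite Lipschitz constant $\beta$ in the observation, or transport of the observation is penalized with a weight $\beta$. We determine the resulting error. For any bounded prior and any likelihood of finite Fisher information, it is at most an explicit constant times $1/\beta$, for both the linear and the quadratic cost. The prior may be discrete or singular. For Gaussian noise and any forward operator, we show that the quadratic dual problem has a solution that is Sobolev in the observation, and that its Dirichlet energy is the exact coefficient of $1/\beta$. The relaxed transport maps converge at the optimal uniform rate $\beta^{-1/2}$. This yields an explicit choice of $\beta$ for the couplings in Bayesian OT flow matching.

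## 1 Introduction

Consider a Bayesian inverse problem
$$Y=f(X)+\sigma\Xi \tag{1}$$
with unknown $X\in\mathbb R^m$, observation $Y\in\mathbb R^d$, a Borel forward operator $f$ and independent noise $\Xi\sim\mathcal N(0,\mathrm{Id})$. Conditional generative models sample the posteriors by transporting $\mu=P_{Y,Z}$, where $Z$ is a latent variable, to $\nu=P_{Y,X}$ while keeping $Y$ fixed. Chemseddine et al. (2025) studied the corresponding optimal transport (OT) distance $W_{p,Y}$. Their Theorem 4 states that, on compact sets,
$$W_{1,Y}(\mu,\nu)=\sup_h\Big\{\int h\,d\mu-\int h\,d\nu\Big\},$$
where the critics $h(y,x)$ are bounded, upper semicontinuous and 1-Lipschitz in $x$. For computations they use the ordinary OT cost $W_{p,\beta}^p$ with ground cost $\beta|y-y'|^p+|z-x|^p$. For $p=2$, they show that empirical relaxed plans converge to a conditional optimal plan along some subsequence as $\beta\to\infty$.

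Both results are qualitative. They leave open how regular in $y$ a nearly optimal critic can be, and how large $\beta$ has to be. These questions are dual to each other, and we answer both. For instance, for (1) with $|X|\le R$ and an independent standard Gaussian $Z$, we prove
$$0\le W_{2,Y}^2-W_{2,\beta}^2\le \frac{64R^2d}{\sigma^2\beta},\qquad \lim_{\beta\to\infty}\beta\,(W_{2,Y}^2-W_{2,\beta}^2)=\int|\nabla_y\varphi|^2\,d\mu,$$
where $\varphi$ is the centered conditional Brenier potential. No smoothness of the prior or of $f$ is required.

**Contributions**

- We give a quantitative dual formulation of $W_{1,Y}$. Restricting to critics that are $\beta$-Lipschitz in $y$ loses $O(1/\beta)$, and this order is optimal (Theorem 1).
- Our main result is the bound $O(1/\beta)$ for the quadratic cost (Theorem 2). It leads to the optimal uniform rate for the maps (Theorem 4), and to Sobolev dual solutions and the exact first-order expansion (Theorem 5).
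- Under the assumptions of Theorem 4, we replace the unspecified subsequence for empirical plans by an error bound and an explicit choice of $\beta$ (Theorem 6).

**Related work.** Duality for conditional OT beyond compact spaces is due to Hosseini et al. (2025) and Kitagawa and Takatsu (2024). The latter use bounded continuous test functions. Neither work gives a rate. The smoothing argument for Theorem 1 is of the type used for adapted Wasserstein distances by Blanchet et al. (2024) and Acciaio et al. (2025). The quadratic case needs a different argument.

The relaxation goes back to Carlier et al. (2010). Bonnotte (2013) proved regular dependence on the weight up to the Knothe–Rosenblatt limit for smooth positive densities on the torus. Baptista et al. (2024) obtained the rate $1/\beta$ for the maps between Gaussian measures, and Lin et al. (2025) computed an error of order $1/\beta$ for the cost in a Gaussian example. The recent consistency theorem of Zeng and Bura (2026) selects the weight by a diagonal argument. We know of no earlier sharp rate for the quadratic relaxation that covers singular targets.

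Regularity of $\varphi$ in $y$ is related to the stability of Brenier potentials, see Delalande and Mérigot (2023). The sharp estimates of Letrouit and Manole (2026) and Ruan (2026) give such regularity when the posteriors are $W_2$-Lipschitz in $y$, which already fails for two-point priors. These estimates compare two targets for one source and do not treat plans that move $y$.

Our proofs borrow three ideas. Bounding second derivatives of a potential by the Fisher information is due to Kolesnikov (2010). We use Bochner's formula as in the $L^2$ method of Cordero-Erausquin et al. (2004); see Han and Zhu (2026) for its role in transport stability. Lemma 8 is a Gaussian variant of estimates that turn a duality gap into a distance between maps (Li and Nochetto, 2021; Mérigot, 2026).

**Outline of the paper.** Section 2 fixes notation. Section 3 treats the dual of $W_{1,Y}$, Section 4 the quadratic cost, and Section 5 empirical couplings. The proofs are collected in the appendices.

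## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. Let $p\in\{1,2\}$, and let $\mu=P_{Y,Z}$ and $\nu=P_{Y,X}$ belong to $\mathcal P_p(\mathbb R^d\times\mathbb R^m)$. We represent a plan $\alpha\in\Gamma(\mu,\nu)$ by a random vector $(Y,Z,Y',X')$ and set
$$C_\beta(\alpha):=\mathbb E\big[\beta|Y-Y'|^p+|Z-X'|^p\big],\qquad W_{p,\beta}^p:=\min_\alpha C_\beta(\alpha).$$
The conditional cost $W_{p,Y}^p$ is the minimum over plans with $Y'=Y$ almost surely. By Chemseddine et al. (2025, Proposition 1), this minimum is attained, optimal plans are optimal on almost every fiber, and
$$W_{p,Y}^p=\mathbb E_{y\sim P_Y}\big[W_p^p(P_{Z|Y=y},P_{X|Y=y})\big].$$

We also use the known fact
$$W_{p,\beta}\uparrow W_{p,Y}\qquad(\beta\to\infty). \tag{2}$$
Indeed, $W_{p,\beta}\le W_{p,Y}$, so relaxed optimal plans satisfy $\mathbb E|Y-Y'|^p\le W_{p,Y}^p/\beta$. Any weak accumulation point therefore has $Y'=Y$, and its cost is at most $\sup_\beta W_{p,\beta}^p$.

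Suppose that $\nu(dy,dx)=q_x(y)\,dy\,P_X(dx)$ with likelihoods $q_x\in W^{1,1}(\mathbb R^d)$. With the score $s(y,x):=\nabla q_x(y)/q_x(y)$, define
$$J(\nu):=\int|s|\,d\nu,\qquad I(\nu):=\int|s|^2\,d\nu.$$
If there are no such likelihoods, both quantities are $+\infty$. We call $I(\nu)$ the Fisher information, and note that $J\le\sqrt I$. Only derivatives in $y$ are involved. In the model (1),
$$I(\nu)=d/\sigma^2\quad\text{for every prior and every } f.$$

If $Z$ is independent of $Y$ and $J(\nu)<\infty$, then $\mu$ has likelihood $q=\int q_x\,dP_X$ and score $\bar s(y)=\mathbb E[s(Y,X)\mid Y=y]$. Hence $J(\mu)\le J(\nu)$ and $I(\mu)\le I(\nu)$.

## 3 Dual Formulation of $W_{1,Y}$ with Lipschitz Critics

Let $\mathcal F_\beta$ be the set of functions with $|h(y,z)-h(y',x)|\le\beta|y-y'|+|z-x|$, and put $\mathcal D(h):=\int h\,d\mu-\int h\,d\nu$. The Kantorovich–Rubinstein theorem gives $W_{1,\beta}=\max_{\mathcal F_\beta}\mathcal D$. By (2), without any compactness,
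$$W_{1,Y}=\lim_{\beta\to\infty}\max_{h\in\mathcal F_\beta}\mathcal D(h). \tag{3}$$
The following theorem gives the speed of convergence. It is proved in Appendix B.

**Theorem 1.** *Let $|X|\le R$ almost surely. Then for every $\beta>0$,*
$$0\le W_{1,Y}(\mu,\nu)-\max_{h\in\mathcal F_\beta}\mathcal D(h)\le\frac{2R^2\big(J(\mu)+J(\nu)\big)}{\pi\beta}.$$
*The order is optimal: for every $\beta\ge1$ there are $\mu,\nu$ with $d=m=R=1$ and $J(\mu),J(\nu)\le6$ for which the difference is at least $1/(20\beta)$.*

Neither $Y$ nor $Z$ has to be bounded. For (1) with $Z$ independent of $Y$, the loss is at most $4R^2\sqrt d/(\pi\sigma\beta)$.

## 4 Relaxation of $W_{2,Y}$ and Regularity of the Dual Solution

From now on $p=2$.

**Assumption A.** We have $\mathbb E|Y|^2<\infty$, $|X|\le R$ almost surely and $I:=I(\nu)<\infty$. The latent variable $Z$ is independent of $Y$ and has a log-concave density $\rho$.

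Let $C_P$ be the Poincaré constant of $\rho$, that is, the least constant with $\operatorname{Var}_\rho(g)\le C_P\int|\nabla g|^2\rho$. It is finite for log-concave densities and equals $1$ for the standard Gaussian. We set
$$\Lambda:=64\,C_PR^2I,\qquad \operatorname{gap}(\beta):=W_{2,Y}^2(\mu,\nu)-W_{2,\beta}^2(\mu,\nu).$$

By Brenier's theorem, the optimal plan $\alpha_\beta$ for $W_{2,\beta}$ is unique and induced by a map. Under $\alpha_\beta$ we write
$$Y'=Y+\beta^{-1}w_\beta(Y,Z),\qquad X'=T_\beta(Y,Z).$$
The conditional optimal plan $\alpha_\infty$ is the law of $(Y,Z,Y,T(Y,Z))$, where $T(y,\cdot)$ is the Brenier map from $\rho$ to $P_{X|Y=y}$. The theorems of this section are proved in Appendix C.

**Theorem 2.** *Under Assumption A, the following hold for every $\beta>0$:*

i) $\displaystyle\int|y-y'|^2\,d\alpha_\beta\le\Lambda/\beta^2$,

ii) $0\le\operatorname{gap}(\beta)\le\Lambda/\beta$.

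Part i) gains a full power of $\beta$ over the bound $W_{2,Y}^2/\beta$ in Chemseddine et al. (2025, Appendix E). The dimensions enter only through $C_P$, $R$ and $I$.

**Remark 3.** Unbounded priors can be handled by projecting $X$ onto the ball of radius $R$. The new score is a conditional expectation of the old one, so $I$ does not increase. Every plan for the projected problem lifts to the original one, and $\mathbb E\langle Z,X'\rangle$ changes by at most $\|Z\|\,\|(|X|-R)_+\|$. Thus, for every $R>0$,
$$\operatorname{gap}(\beta)\le 64C_PR^2I/\beta+4\|Z\|\,\|(|X|-R)_+\|.$$
For sub-Gaussian priors, such as finite Gaussian mixtures, this gives $O(\beta^{-1}\log\beta)$.

For the maps, we take $Z$ standard Gaussian and use the Gaussian width of the prior,
$$\omega:=\mathbb E\max_{x\in\operatorname{supp}P_X}\langle x,Z\rangle.$$
We always have $\omega\le R\sqrt m$, and $\omega\le R\sqrt{2\log N}$ for a prior with $N$ atoms.

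**Theorem 4.** *Let Assumption A hold with $Z\sim\mathcal N(0,\mathrm{Id})$. Then*
$$\mathbb E_{y\sim P_Y}\big[W_1\big(T_\beta(y,\cdot)_\sharp P_Z,\,P_{X|Y=y}\big)\big]\le\int|T_\beta-T|\,d\mu\le\sqrt{\pi\omega\Lambda/\beta}.$$
*The order in the second inequality is optimal: for every $\beta\ge1$ there is a $\nu$ with $d=m=R=1$ and $I\le36$ such that $\int|T_\beta-T|\,d\mu\ge1/(40\sqrt\beta)$.*

Let $\varphi(y,\cdot)$ be the convex function with $\nabla_z\varphi=T$ and $\mathbb E\varphi(y,Z)=0$, and let $\psi(y,\cdot)$ be its convex conjugate. This pair solves the conditional dual problem, meaning that $\varphi(y,z)+\psi(y,x)\ge\langle z,x\rangle$ and
$$W_{2,Y}^2=\mathbb E|Z|^2+\mathbb E|X|^2-2\int\varphi\,d\mu-2\int\psi\,d\nu. \tag{4}$$
A priori, $\varphi$ is only measurable in $y$. The next theorem shows that it is Sobolev, and that its gradient describes the relaxation to first order.

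**Theorem 5.** *Consider the model (1) with $|X|\le R$, $\mathbb E|f(X)|^2<\infty$ and an independent $Z\sim\mathcal N(0,\mathrm{Id})$. Then the following hold.*

i) *The potential $\varphi$ is weakly differentiable in $y$, and*
$$C_*:=\int|\nabla_y\varphi|^2\,d\mu\le64R^2d/\sigma^2.$$

ii) *As $\beta\to\infty$, we have $w_\beta\to\nabla_y\varphi$ in $L^2(\mu)$ and*
$$W_{2,\beta}^2=W_{2,Y}^2-\frac{C_*}{\beta}+o(1/\beta).$$

iii) *We have $C_*>0$ unless $f(X)$ is almost surely constant.*

Thus both rates in Theorem 2 are exact for every nontrivial problem of this form. Moreover, replacing $(X,Z,Y)$ by $(aX,bZ,cY)$ multiplies both $\Lambda$ and $\sup_\beta\beta\operatorname{gap}(\beta)$ by $(ab/c)^2$. So the dependence of $\Lambda$ on $C_P$, $R$ and $I$ is optimal up to the numerical factor.

## 5 Couplings for Bayesian OT Flow Matching

Bayesian OT flow matching trains on a relaxed optimal plan between empirical versions of $\mu$ and $\nu$. The next theorem, proved in Appendix D, applies to arbitrary approximations. Their $y$-marginals need not agree.

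**Theorem 6.** *Let Assumption A hold with $Z\sim\mathcal N(0,\mathrm{Id})$. Let $W_2(\hat\mu,\mu)+W_2(\hat\nu,\nu)\le\delta$, and let $\hat\alpha$ be any optimal plan for $W_{2,\beta}(\hat\mu,\hat\nu)$. Put*
$$\mathcal E:=2\Lambda/\beta+2(R+\sqrt m)\,\delta+(1+\beta)\,\delta^2.$$
*Then*
$$\big|W_{2,\beta}^2(\hat\mu,\hat\nu)-W_{2,Y}^2(\mu,\nu)\big|\le\mathcal E,\qquad W_1(\hat\alpha,\alpha_\infty)\le\big(4\beta^{-1/2}+5\sqrt\omega\big)\sqrt{\mathcal E}.$$

The whole sequence of plans therefore converges whenever $\beta_n\to\infty$ and $\beta_n\delta_n^2\to0$. The choice $\beta=1/\delta$ gives the error $O(\delta)$ for the cost and $O(\sqrt\delta)$ for the plan.

Now take $n$ independent samples $(y_i,z_i,x_i)$, and suppose $k:=d+m>4$ and $\mathbb E|Y|^4<\infty$. The empirical measures of $(y_i,z_i)$ and $(y_i,x_i)$ satisfy $\mathbb E\delta^2=O(n^{-2/k})$ by Fournier and Guillin (2015, Theorem 1). With $\beta_n=n^{1/k}$, the expected errors are $O(n^{-1/k})$ for the cost and $O(n^{-1/(2k)})$ for the plan. For $m\ge2$, the first exponent equals the one obtained by Lin et al. (2026) for a binning estimator under compact supports and Lipschitz kernels.

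## 6 Conclusions

We found the sharp cost of restricting the conditional dual problem to Lipschitz critics, and of relaxing the conditional constraint by a quadratic penalty. Noise in the observation supplies all the regularity that is needed. Three questions remain open: whether the logarithm in Remark 3 can be removed, whether Theorem 5 holds under Assumption A alone, and what the optimal sample rates are. We do not claim that the sample rates in Section 5 are optimal.

## Appendix A. Example for the Lower Bounds in Theorems 1 and 4

Let $0<\varepsilon\le1/2$. Let $G\sim\mathcal N(0,1)$ and uniform random signs $X,X''$ be independent. Set
$$\Theta_x(g):=g+\varepsilon^2x\cos(g/\varepsilon),\qquad Y:=\Theta_X(G).$$
We have $\Theta_x'\ge1/2$ and $|\Theta_x''|\le1$. The score at $y=\Theta_x(g)$ is $-(g+\Theta_x''/\Theta_x')/\Theta_x'$, which is bounded in modulus by $2|g|+4$. Hence $I(\nu)\le36$.

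Put $\theta:=G/\varepsilon$. Since $\mathbb E\cos^2\theta\ge1/2$,
$$\mathbb E\big|\mathbb E[X\mid Y]\big|\ge\mathbb E[X\sin(Y/\varepsilon)]=\mathbb E[\cos\theta\,\sin(\varepsilon\cos\theta)]\ge0.9\,\varepsilon\,\mathbb E\cos^2\theta\ge0.45\,\varepsilon. \tag{5}$$
The variable $Y'':=\Theta_{X''}(G)$ has law $P_Y$ and is independent of $X$. It satisfies $\mathbb E|Y''-Y|\le\varepsilon^2$ and $\mathbb E|Y''-Y|^2\le2\varepsilon^4$.

*Theorem 1.* Take $\mu=P_Y\otimes P_X$. Then $W_{1,Y}=\mathbb E|\mathbb E[X\mid Y]|\ge0.45\varepsilon$. The plan $(Y'',X,Y,X)$ shows $W_{1,\beta}\le\beta\varepsilon^2$. For $\varepsilon=1/(5\beta)$, the difference is at least $1/(20\beta)$.

*Theorem 4.* Realize $X=\operatorname{sign}Z$ with a standard Gaussian $Z$. The plan $(Y'',Z,Y,X)$ shows
$$W_{2,\beta}^2\le\mathbb E|Z-\operatorname{sign}Z|^2+2\beta\varepsilon^4.$$
Let $\mathcal A:=\{T_\beta(y,z)\ne\operatorname{sign}z\}$. As $T_\beta$ takes the values $\pm1$, we obtain $4\int_{\mathcal A}|z|\,d\mu\le2\beta\varepsilon^4$. The density of $|Z|$ is at most $1$, so $\int_{\mathcal A}|z|\,d\mu\ge\mu(\mathcal A)^2/2$. Therefore
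$$\int|T_\beta-\operatorname{sign}z|\,d\mu=2\mu(\mathcal A)\le2\sqrt\beta\,\varepsilon^2.$$
On the other hand, Jensen's inequality in $z$ and (5) give $\int|T-\operatorname{sign}z|\,d\mu\ge0.45\varepsilon$. For $\varepsilon=1/(10\sqrt\beta)$ we get $\int|T_\beta-T|\,d\mu\ge1/(40\sqrt\beta)$. ∎

## Appendix B. Proofs of Section 3

*Proof of Theorem 1.* Let $h\in\mathcal F_b$ for some $b>0$. Subtracting $h(y,0)$ does not change $\mathcal D(h)$, because the $y$-marginals agree. So we may assume that $h$ is continuous, 1-Lipschitz in the second variable, and satisfies $h(y,0)=0$. Define
$$\tilde h(y,z):=\min_{|x|\le R}\{h(y,x)+|z-x|\}.$$
This function is 1-Lipschitz in $z$. We have $\tilde h\ge h$, with equality for $|z|\le R$, so $\mathcal D(\tilde h)\ge\mathcal D(h)$. Also $|z|-2R\le\tilde h\le|z|$. Hence $k:=\tilde h-|z|+R$ satisfies $|k|\le R$.

Let $G\sim\mathcal N(0,\mathrm{Id}_d)$, $c:=\sqrt{2/\pi}$ and $h_t(y,z):=\mathbb E\,\tilde h(y+tG,z)$. Then $h_t$ is 1-Lipschitz in $z$. For unit vectors $e$,
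$$|\langle\nabla_yh_t,e\rangle|=t^{-1}\big|\mathbb E[k(y+tG,z)\langle G,e\rangle]\big|\le cR/t.$$
Thus $h_t\in\mathcal F_\beta$ for $t=cR/\beta$.

Since $\int|q_x(y-v)-q_x(y)|\,dy\le\int|\langle v,\nabla q_x\rangle|\,dy$, we have
$$\Big|\int(h_t-\tilde h)\,d\nu\Big|\le Rt\int\mathbb E|\langle G,s\rangle|\,d\nu=cRt\,J(\nu).$$
The same estimate holds for $\mu$. Consequently,
$$\mathcal D(h_t)\ge\mathcal D(h)-c^2R^2\big(J(\mu)+J(\nu)\big)/\beta.$$
Taking the supremum over $h$ and $b$ and using (3) proves the bound. Optimality was shown in Appendix A. ∎

## Appendix C. Proofs of Section 4

We first recall the potentials of the relaxed problem. Apply the theorems of Brenier and Rockafellar after rescaling $y$ (Villani, 2009, Chapters 5 and 9). They give a convex function $\Phi_\beta$ with $\nabla\Phi_\beta(Y,Z)=(\beta Y',X')$ under $\alpha_\beta$. It is a supremum of affine functions with slopes $(\beta y',x)$, where $(y',x)\in\operatorname{supp}\nu$.

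For a set $B\supseteq\operatorname{supp}P_Y$, which is $\mathbb R^d$ unless stated otherwise, put
$$\varphi_\beta:=\Phi_\beta-\tfrac\beta2|y|^2,\qquad\psi_\beta(y',x):=\sup_{y\in B,\ z}\big\{\langle z,x\rangle-\tfrac\beta2|y-y'|^2-\varphi_\beta(y,z)\big\}.$$
Then $\varphi_\beta\in L^1(\mu)$, $\psi_\beta\in L^1(\nu)$, and
$$\Delta_\beta:=\varphi_\beta(y,z)+\psi_\beta(y',x)+\tfrac\beta2|y-y'|^2-\langle z,x\rangle\ge0\qquad(y\in B), \tag{6}$$
with equality $\alpha_\beta$-almost everywhere. It follows that
$$\int\Delta_\beta\,d\alpha=\tfrac12\big(C_\beta(\alpha)-W_{2,\beta}^2\big)\qquad\text{for all }\alpha\in\Gamma(\mu,\nu). \tag{7}$$

The functions $\varphi_\beta$ and $\psi_\beta(\cdot,x)$ are convex up to a quadratic, and $\mu$ and $q_x\,dy$ are absolutely continuous. We may therefore differentiate (6) at its zeros. Under $\alpha_\beta$, almost surely,
$$\nabla\varphi_\beta(Y,Z)=(w_\beta,X'),\qquad\nabla_y\psi_\beta(Y',X')=-w_\beta, \tag{8}$$
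where $w_\beta=\beta(Y'-Y)$.

The next lemma lets us take second variations without any second-order regularity.

**Lemma 7.** *Let $F:\mathbb R^k\to\mathbb R$ be Lipschitz and $r\in W^{1,1}(\mathbb R^k)$. Let $\xi$ be a smooth vector field that is constant outside a compact set. Then*
$$\lim_{t\to0}\int\frac{F(u+t\xi(u))+F(u-t\xi(u))-2F(u)}{t^2}\,r(u)\,du=-\int\big\langle\nabla F,\ \xi\operatorname{div}(r\xi)+r\,(D\xi)\xi\big\rangle\,du.$$

*Proof.* For small $|t|$, the map $S_t:=\mathrm{Id}+t\xi$ is a diffeomorphism. Put $P_tg:=(g/\det DS_t)\circ S_t^{-1}$. For $g\in C_c^\infty$ we have
$$(P_tg-g)/t\to-\operatorname{div}(g\xi)\ \text{ in }L^1,\qquad\|P_tg-g\|_{L^1}\le C|t|\,\|g\|_{W^{1,1}}.$$
By density, both statements hold for all $g\in W^{1,1}$.

Let $H(t):=\int(F\circ S_t-F)\,r$. A change of variables gives
$$H(t)=\int_0^t\sum_j\int\partial_jF\,P_\tau(r\xi_j)\,du\,d\tau,$$
first for smooth $F$, and then for Lipschitz $F$ by mollification. Since $\nabla F$ is bounded, $H'$ is differentiable at $0$ with
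$$H''(0)=-\sum_j\int\partial_jF\operatorname{div}(r\xi_j\xi).$$
The limit in the lemma is $H''(0)$, and the product rule gives the stated form. ∎

*Proof of Theorem 2.* i) Fix $\beta$. We work under $\alpha_\beta$ and write $w=w_\beta$ and $\bar w:=\mathbb E[w\mid Y]$.

*Step 1: Reduction.* We may assume that $P_Y$ has compact support and that $\rho=e^{-U}\in W^{1,1}$ with $U$ smooth and convex on $\mathbb R^m$.

To see this, take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ with $\chi=1$ near $0$. Set $\chi_k:=\chi(\cdot/k)$ and $\nu_k:=c_k^{-1}\chi_k(y)^2\nu$, where $c_k\to1$ normalizes the mass. The score of $\nu_k$ is $s+2\nabla\chi_k/\chi_k$, so
$$\sqrt{I(\nu_k)}\le c_k^{-1/2}\big(\sqrt I+2\sup|\nabla\chi|/k\big).$$
The density $\rho_k:=\rho*\mathcal N(0,k^{-1}\mathrm{Id})$ is smooth, positive, log-concave and in $W^{1,1}$. Its Poincaré constant is at most $C_P+1/k$.

Let $\mu_k$ be the product of the $y$-marginal of $\nu_k$ with $\rho_k$. Then $\mu_k\to\mu$ and $\nu_k\to\nu$ in $W_2$. Weak limits of optimal plans are optimal (Ambrosio et al., 2005, Proposition 7.1.3), so the optimal plans converge weakly to the unique plan $\alpha_\beta$. The bound in i) passes to the limit by lower semicontinuity.

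In the reduced setting, let $B$ be a ball containing the 1-neighborhood of $\operatorname{supp}P_Y$. Then $\Phi_\beta$ is Lipschitz, and $\varphi_\beta$ is Lipschitz on $B\times\mathbb R^m$. The function $\psi_\beta(\cdot,x)+\frac\beta2|\cdot|^2$ is a supremum of affine functions with slopes in $\beta B$. Hence, for $P_X$-almost every $x$, the function $\psi_\beta(\cdot,x)$ is Lipschitz on $B$, with a constant independent of $x$.

*Step 2: The conditional mean of $w$.* The function $A(y):=\beta^{-1}\int\Phi_\beta(y,z)\rho(z)\,dz$ is convex and Lipschitz. As $Z$ is independent of $Y$, integrating the subgradient inequality of $\Phi_\beta$ in $z$ shows that $Y+\bar w/\beta\in\partial A(Y)$.

The variables $Y$ and $Y'$ have the same law. In particular, $\mathbb E\langle Y,Y'-Y\rangle=-\frac12\|Y'-Y\|^2$, and
$$0=\mathbb E[A(Y')-A(Y)]\ge\mathbb E\langle Y+\bar w/\beta,\ w/\beta\rangle=\beta^{-2}\big(\|\bar w\|^2-\tfrac12\|w\|^2\big).$$
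Since $\|w\|^2=\|\bar w\|^2+\|w-\bar w\|^2$, we obtain
$$\|w\|^2\le2\|w-\bar w\|^2. \tag{9}$$

*Step 3: Second variation.* Fix $i\le d$ and $g\in C_c^\infty(\mathbb R^d\times\mathbb R^m)$. Put
$$V:=\nabla_zg,\qquad Lg:=\rho^{-1}\operatorname{div}_z(\rho\nabla_zg).$$
Evaluate (6) at the two points $(Y\pm te_i,\ Z\pm tV(Y,Z),\ Y'\pm te_i,\ X')$ for $0<t\le1$. Add the two inequalities and subtract twice the equality at $t=0$. The penalty cancels, because $Y$ and $Y'$ are shifted by the same vector. The terms $\pm t\langle V,X'\rangle$ cancel too. This leaves
$$0\le\sum_\pm\big[\varphi_\beta(Y\pm te_i,Z\pm tV)-\varphi_\beta(Y,Z)\big]+\sum_\pm\big[\psi_\beta(Y'\pm te_i,X')-\psi_\beta(Y',X')\big]. \tag{10}$$
We take expectations, divide by $t^2$ and let $t\to0$.

The second sum contributes
$$-\iint\frac{\psi_\beta(y+te_i,x)-\psi_\beta(y,x)}t\cdot\frac{q_x(y+te_i)-q_x(y)}t\,dy\,dP_X(x).$$
The inner integral converges to $\int\partial_i\psi_\beta\,\partial_iq_x\,dy$. It is bounded by a constant times $\|\partial_iq_x\|_{L^1}$, which is $P_X$-integrable. By (8), the contribution tends to $\mathbb E[w_is_i']$, where $s':=s(Y',X')$.

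For the first sum, we apply Lemma 7 to a Lipschitz extension of $\varphi_\beta|_{B\times\mathbb R^m}$, with $r=q(y)\rho(z)$ and $\xi=(e_i,V)$. Here
$$\operatorname{div}(r\xi)=r(\bar s_i+Lg),\qquad(D\xi)\xi=\big(0,\ \partial_{y_i}V+(D_z^2g)V\big).$$
By (8), the limit is
$$-\mathbb E[w_i\bar s_i]-\mathbb E[w_iLg]-\mathbb E\langle X',\bar s_iV+\partial_{y_i}V\rangle-\mathbb E\langle X',(Lg)V+(D_z^2g)V\rangle.$$
The third expectation equals
$$\int\langle\nabla_z\varphi_\beta,\partial_{y_i}(rV)\rangle\,dy\,dz=\int\partial_{y_i}\varphi_\beta\,\operatorname{div}_z(rV)\,dy\,dz=\mathbb E[w_iLg].$$
The first equality is the symmetry of mixed distributional derivatives. It applies by mollifying the compactly supported $W^{1,1}$ field $rV$. Thus (10) yields
$$2\,\mathbb E[w_iLg]\le\mathbb E[w_i(s_i'-\bar s_i)]-\mathbb E\langle X',(Lg)V+(D_z^2g)V\rangle. \tag{11}$$

*Step 4: Choice of $g$.* For each $y$, Bochner's formula reads
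$$\int(Lg)^2\rho\,dz=\int\big(|D_z^2g|_{\mathrm{HS}}^2+\langle(D^2U)V,V\rangle\big)\rho\,dz.$$
As $U$ is convex, $\|D_z^2g\|\le\|Lg\|$. Next, $\int|V|^2\rho\,dz=-\int(g-\int g\rho)\,Lg\,\rho\,dz$, so the Poincaré inequality gives $\|V\|\le\sqrt{C_P}\,\|Lg\|$. With $\kappa:=2R\sqrt{C_P}$, inequality (11) therefore implies
$$2\,\mathbb E[w_iLg]-\kappa\|Lg\|^2\le\mathbb E[w_i(s_i'-\bar s_i)]. \tag{12}$$

The functions $Lg$ are dense in $\{u\in L^2(\mu):\mathbb E[u\mid Y]=0\}$. By taking sums of products, it suffices to show that $u\in L^2(\rho)$ is constant if it is orthogonal to $L(C_c^\infty(\mathbb R^m))$. Such a $u$ solves $Lu=0$ and is smooth by elliptic regularity. For cutoffs $\theta_k=\theta(\cdot/k)$ with $\theta=1$ near $0$, integration by parts gives
$$\int|\nabla(\theta_ku)|^2\rho=\int u^2|\nabla\theta_k|^2\rho\to0.$$
So $u$ is constant.

We can thus let $Lg\to(w_i-\bar w_i)/\kappa$ in (12). Summing over $i$ gives
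$$\kappa^{-1}\|w-\bar w\|^2\le\mathbb E\langle w,s'-\bar s\rangle\le2\sqrt I\,\|w\|.$$
Together with (9), this shows $\|w\|\le4\kappa\sqrt I=\sqrt\Lambda$, which is i).

ii) The function $b\mapsto W_{2,b}^2$ is a minimum of affine functions. So it is concave, and $\int|y-y'|^2\,d\alpha_b$ is a supergradient at $b$. By (2) and i),
$$\operatorname{gap}(\beta)=\int_\beta^\infty\frac{\|w_b\|^2}{b^2}\,db\le\frac\Lambda\beta. \tag{13}$$
∎

**Lemma 8.** *Under the assumptions of Theorem 4, every $\alpha\in\Gamma(\mu,\nu)$ satisfies*
$$\int|x-T_\beta(y,z)|\,d\alpha(y,z,y',x)\le\sqrt{\pi\omega\,\big(C_\beta(\alpha)-W_{2,\beta}^2\big)}.$$

*Proof.* Let $(Y,Z,Y',X')\sim\alpha$ and $\eta:=C_\beta(\alpha)-W_{2,\beta}^2$. Write $u:=\varphi_\beta(Y,\cdot)$ and $\Delta:=\Delta_\beta(Y,Z,Y',X')$. For $v\in\mathbb R^m$, inequality (6) and the convexity of $u$ give
$$\langle X',v\rangle\le\Delta+u(Z+v)-u(Z),\qquad-\langle T_\beta(Y,Z),v\rangle\le u(Z-v)-u(Z).$$
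Adding these, and doing the same for $-v$, we get
$$|\langle X'-T_\beta(Y,Z),v\rangle|\le\Delta+u(Z+v)+u(Z-v)-2u(Z).$$

Take $v=tG$ with an independent standard Gaussian $G$. The pairs $(Y,Z\pm tG)$ have the law of $(Y,\sqrt{1+t^2}\,Z)$. Since $u$ is a supremum of affine functions with slopes in $\operatorname{supp}P_X$,
$$\mathbb E\big[u(\sqrt{1+t^2}\,Z)-u(Z)\big]\le(\sqrt{1+t^2}-1)\,\omega\le t^2\omega/2.$$
With (7), we obtain
$$t\sqrt{2/\pi}\ \mathbb E|X'-T_\beta(Y,Z)|\le\eta/2+t^2\omega.$$
Optimizing over $t>0$ proves the claim. ∎

*Proof of Theorem 4.* The first inequality holds because $T(y,\cdot)_\sharp P_Z=P_{X|Y=y}$. For the second, apply Lemma 8 to $\alpha_\infty$. Its excess cost is $\operatorname{gap}(\beta)\le\Lambda/\beta$. Optimality was shown in Appendix A. ∎

*Proof of Theorem 5.* By rescaling $y$, we may assume $\sigma=1$.

*Step 1: Sobolev regularity and lower bound.* The densities $q$ and $q_x$ are positive and continuous. Hence $\varphi_\beta$ and, for $P_X$-almost every $x$, the function $\psi_\beta(\cdot,x)$ are finite almost everywhere. By convexity they are finite everywhere and locally Lipschitz. Put
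$$a_\beta(y):=\mathbb E\varphi_\beta(y,Z),\qquad\tilde\varphi_\beta:=\varphi_\beta-a_\beta,\qquad\tilde\psi_\beta:=\psi_\beta+a_\beta.$$
Then $\nabla a_\beta=\bar w_\beta$. By (8) and Theorem 2,
$$\|\nabla_y\tilde\varphi_\beta\|_{L^2(\mu)}\le\|w_\beta\|\le\sqrt\Lambda,\qquad\|\nabla_y\tilde\psi_\beta\|_{L^2(\nu)}\le2\sqrt\Lambda. \tag{14}$$

The Gaussian Poincaré inequality on each fiber and Theorem 4 give
$$\|\tilde\varphi_\beta-\varphi\|_{L^2(\mu)}^2\le2R\int|T_\beta-T|\,d\mu\to0.$$
This also provides a Borel version of $\varphi$. On the exceptional null set of $y$ we put $\varphi(y,\cdot)=0$. Under $\alpha_\infty$ we have $\tilde\psi_\beta-\psi=\Delta_\beta-(\tilde\varphi_\beta-\varphi)$, and $\int\Delta_\beta\,d\alpha_\infty=\operatorname{gap}(\beta)/2$ by (7). Thus $\tilde\psi_\beta\to\psi$ in $L^1(\nu)$.

Choose a sequence $\beta\to\infty$ realizing $\liminf\|w_\beta\|$, along which the gradients in (14) converge weakly. By Mazur's lemma, suitable convex combinations of the gradients converge strongly. Along a subsequence, the corresponding sections at fixed $z$ or $x$ converge in $W^{1,1}_{\rm loc}(\mathbb R^d)$, for almost every $z$ and $P_X$-almost every $x$. So $\varphi(\cdot,z)$ and $\psi(\cdot,x)$ are weakly differentiable, with
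$$\nabla_y\psi\in L^2(\nu),\qquad C_*\le\liminf_{\beta\to\infty}\|w_\beta\|^2\le\Lambda.$$
This proves i). By (13), it also gives
$$\liminf_{\beta\to\infty}\beta\operatorname{gap}(\beta)\ge C_*. \tag{15}$$

*Step 2: An averaged Taylor estimate.* Write $\operatorname{av}_{B(y,t)}$ for the Lebesgue average over a ball. For $u\in W^{1,1}_{\rm loc}(\mathbb R^d)$, set
$$M_r[u](y):=\sup_{0<t\le r}\operatorname{av}_{B(y,t)}|\nabla u-\nabla u(y)|.$$
At common Lebesgue points of $u$ and $\nabla u$, we have $M_r[u](y)\downarrow0$ as $r\downarrow0$. At these points, integration along rays gives
$$\operatorname{av}_{v\in B(y,t)}\big|u(v)-u(y)-\langle\nabla u(y),v-y\rangle\big|\le t\,M_r[u](y)\qquad(t\le r). \tag{16}$$

Let $\gamma_b$ be the density of $\mathcal N(b,\mathrm{Id})$. If $|v-y|\le(1+|y-b|)^{-1}$, then $\gamma_b(y)\le e^{3/2}\gamma_b(v)$. The Hardy–Littlewood maximal inequality, applied to $|\nabla u|\sqrt{\gamma_b}$, therefore gives
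$$\int M_{(1+|y-b|)^{-1}}[u](y)^2\,\gamma_b(y)\,dy\le C_d\int|\nabla u|^2\gamma_b\,dy. \tag{17}$$

Now let $(Y,Z,Y',X')\sim\alpha_\beta$. Draw $X$ from the posterior at $Y$, conditionally independently of the other variables. Set $\Xi:=Y-f(X)$ and $\Xi':=Y'-f(X')$. Both are standard Gaussian. Moreover, $\Xi$ is independent of $(X,Z)$, and $\Xi'$ is independent of $X'$. For $r>0$, define
$$m_1:=M_{r\wedge(1+|\Xi|)^{-1}}[\varphi(\cdot,Z)](Y),\qquad m_2:=M_{r\wedge(1+|\Xi'|)^{-1}}[\psi(\cdot,X')](Y').$$
The law of each $m_j$ does not depend on $\beta$. By (17) with $b=f(X)$ or $b=f(X')$, Step 1 and dominated convergence, $\|m_1\|+\|m_2\|\to0$ as $r\to0$.

*Step 3: Upper bound.* Put $D:=Y'-Y$, $w_\infty:=\nabla_y\varphi(Y,Z)$ and
$$F:=\langle Z,X'\rangle-\varphi(Y,Z)-\psi(Y',X').$$
By (4), $\operatorname{gap}(\beta)=2\,\mathbb EF-\beta\|D\|^2$. For every $v\in\mathbb R^d$, the Fenchel–Young inequality on the fiber over $v$ gives
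$$F\le\big[\varphi(v,Z)-\varphi(Y,Z)\big]+\big[\psi(v,X')-\psi(Y',X')\big]. \tag{18}$$
In particular, $F\le0$ if $D=0$.

Let $N:=r^{-1}+1+|\Xi|+|\Xi'|$ and $\mathcal A:=\{2|D|N\le1\}$. On $\mathcal A\cap\{D\ne0\}$, average (18) over $v\in B(Y',|D|)$. This ball has center $Y'$ and fills the fraction $2^{-d}$ of $B(Y,2|D|)$. So (16) yields
$$F\le\langle w_\infty,D\rangle+|D|\,(2^{d+1}m_1+m_2)\qquad\text{on }\mathcal A.$$

On the complement, take $v=Y'$ in (18). Each $\varphi(y,\cdot)$ is $R$-Lipschitz and centered, so $|\varphi(y,z)|\le R(|z|+\sqrt m)$. Hence
$$F\le2R(|Z|+\sqrt m)\le4R(|Z|+\sqrt m)N|D|\qquad\text{on }\mathcal A^c.$$

Altogether, $F\le\langle w_\infty,D\rangle+|D|H$ with
$$H:=2^{d+1}m_1+m_2+\mathbf 1_{\mathcal A^c}\big(|w_\infty|+4R(|Z|+\sqrt m)N\big).$$
For fixed $r$, all moments of $N$ are bounded uniformly in $\beta$, and $\mathbb P(\mathcal A^c)\le2\|D\|\,\|N\|\to0$. The variable $w_\infty$ is square integrable, with a law independent of $\beta$. So the last term of $H$ tends to $0$ in $L^2$. With Step 2,
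$$\lim_{r\to0}\limsup_{\beta\to\infty}\|H\|=0.$$

Finally, since $w_\beta=\beta D$,
$$\beta\operatorname{gap}(\beta)\le2\,\mathbb E\langle w_\infty,w_\beta\rangle-\|w_\beta\|^2+2\|w_\beta\|\,\|H\|\le C_*-\|w_\beta-w_\infty\|^2+2\sqrt\Lambda\,\|H\|.$$
Combined with (15), this proves both claims of ii).

iii) If $C_*=0$, then $\varphi$ does not depend on $y$, up to null sets. All posteriors then coincide, so $X$ and $Y$ are independent. Hence $\mathcal N(f(x),\mathrm{Id})=P_Y$ for $P_X$-almost every $x$, and $f(X)$ is almost surely constant. ∎

## Appendix D. Proofs of Section 5

*Proof of Theorem 6.* Write $W:=W_{2,Y}(\mu,\nu)$, $\hat W:=W_{2,\beta}(\hat\mu,\hat\nu)$ and $S:=R+\sqrt m$. Every plan in $\Gamma(\mu,\nu)$ has $\|Z-X'\|\le S$.

By gluing with $W_2$-optimal couplings of $(\mu,\hat\mu)$ and $(\nu,\hat\nu)$, we can turn a plan in $\Gamma(\mu,\nu)$ into one in $\Gamma(\hat\mu,\hat\nu)$, and conversely. Each of $\|Y-Y'\|$ and $\|Z-X'\|$ changes by at most $\delta$, and the two plans are within $W_1$-distance $\delta$. Applying this to $\alpha_\infty$ gives
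$$\hat W^2\le(W+\delta)^2+\beta\delta^2\le W^2+\mathcal E-2\Lambda/\beta.$$

Conversely, let $\alpha\in\Gamma(\mu,\nu)$ be obtained from $\hat\alpha$. Denote the norms $\|Z-X'\|$ and $\|Y-Y'\|$ by $a,b$ under $\alpha$, and by $\hat a,\hat b$ under $\hat\alpha$. Then $a^2\le\hat a^2+2S\delta$ and $b^2/2\le\hat b^2+\delta^2$. With Theorem 2,
$$W^2-2\Lambda/\beta\le W_{2,\beta/2}^2(\mu,\nu)\le C_{\beta/2}(\alpha)\le\hat W^2+2S\delta+\beta\delta^2\le W^2+2\mathcal E-4\Lambda/\beta. \tag{19}$$
The last two displays prove $|\hat W^2-W^2|\le\mathcal E$.

For the weight $\beta/2$, the excess cost of $\alpha$ is at most $2\mathcal E$ by (19). That of $\alpha_\infty$ is at most $2\Lambda/\beta\le\mathcal E$. Applying Lemma 8 to both plans, we obtain under $\alpha$
$$\mathbb E|X'-T(Y,Z)|\le(1+\sqrt2)\sqrt{\pi\omega\mathcal E}\le5\sqrt{\omega\mathcal E}.$$
Moreover, (19) and Theorem 2 for the weight $\beta/4$ give
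$$\tfrac\beta4b^2=C_{\beta/2}(\alpha)-C_{\beta/4}(\alpha)\le C_{\beta/2}(\alpha)-W^2+4\Lambda/\beta\le2\mathcal E.$$

Now couple $(Y,Z,Y',X')\sim\alpha$ with $(Y,Z,Y,T(Y,Z))\sim\alpha_\infty$. Since $\delta\le\sqrt{\mathcal E/\beta}$,
$$W_1(\hat\alpha,\alpha_\infty)\le\delta+\sqrt{8\mathcal E/\beta}+5\sqrt{\omega\mathcal E}\le\big(4\beta^{-1/2}+5\sqrt\omega\big)\sqrt{\mathcal E}.$$
∎
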